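# ON SUBSET SELECTION IN NON-LINEAR AUTOREGRESSION OF ARBITRARY ORDER

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider stationary univariate non-linear autoregressions that are contractions in the maximum norm. The noise is a Lipschitz function of a normal vector, and the transition density satisfies a mild regularity condition. We prove that every such series is approximately sparse. For any tolerance, a bounded number of lags predicts as well as the whole past to within that tolerance, and the bound does not depend on the order $L$ of the model. These lags may exceed $L$ by a bounded factor. As a consequence, kernel cross-validation over small subsets is asymptotically efficient, uniformly over the class, whenever the sample size $N$ satisfies $L/N\to0$. The threshold at contraction is sharp. For every Lipschitz constant above one, some bounded autoregressions with normal noise require at least $L^{1/40}$ lags, and uniformly efficient prediction requires at least $\exp(L^{1/40})$ observations.

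*Key words and phrases:* Contraction, cross-validation, curse of dimensionality, efficiency, entropy, junta theorem, non-linear autoregression, subset selection.

## 0. Introduction

The non-parametric selection of lags in a time series goes back to Auestad and Tjøstheim (1990) and Cheng and Tong (1992). Yao and Tong (1994) formulated it as the search for a smallest set of regressors that retains all, or almost all, of the information in a list of $L$ candidates. For fixed $L$, they proved that kernel cross-validation finds such a set and yields an asymptotically efficient predictor. They also observed that the method works with far fewer data than the curse of dimensionality would suggest.

This programme rests on the premise that a small adequate subset exists. When the number of candidates grows with the sample size, something of this kind is normally assumed. For independent data, Comminges and Dalalyan (2012) obtained tight conditions for selection when the regression function depends exactly on a few variables. For series of infinite order, one usually bounds the effect of each lag by a fixed summable sequence of weights; see, e.g., Doukhan and Wintenberger (2008) and Hong and Linton (2020). Sharan et al. (2018) showed that a short window of recent values predicts well if the mutual information between past and future is suitably bounded. None of these conditions holds uniformly for models in which the important lags may be remote and may change with the state of the system.

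In this paper we derive the premise from a stability condition. Suppose that
$$
Y_t=F(Y_{t-1},\ldots,Y_{t-L})+\epsilon_t,\qquad |F(x)-F(x')|\le\rho\max_j|x_j-x'_j|, \tag{0.1}
$$
where the noise is regular, for example normal. Conditions of this type with $\rho<1$ are a familiar route to stationarity (cf. An and Huang (1996)). We show that if $\rho<1$, then some $k$ lags predict as well as the entire past, up to an error that tends to zero as $k\to\infty$ *uniformly in $L$ and $F$*. A truncated version of the Yao–Tong procedure then attains any prescribed accuracy from a sample whose size is linear in $L$. For every $\rho>1$ both conclusions fail, and the necessary sample size is exponential in a power of $L$. To our knowledge, neither half of this dichotomy was known.

The closest earlier result is the junta theorem of Friedgut (1998), in the continuous form due to Austin (2016); see also Bouyrie (2017). It says that a function of regular *independent* variables that is Lipschitz in the maximum norm is close to a function of a few of them. Koehler et al. (2024) developed related influence inequalities for dependent variables whose Glauber dynamics mix rapidly.

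In our setting, the junta theorem shows that $Y_t$ is nearly a function of a few innovations. These are unobserved, and each is itself a function of $L+1$ observations, so the difficulty is to pass from a few innovations to a few observations. We do this by bounding the entropy of the series on a nearly shift-invariant set of times. The use of the chain rule to locate a good predictor is as in Sharan et al. (2018), and a link between entropy and invertibility appears, in a different setting, in Üstünel (2009).

The results are mainly qualitative. Our bound on the error with $k$ lags is of order $(\log\log k)^{-1/5}$, and we show that no bound better than $(\log k)^{-1}$ is possible. We leave open the exact rate and the boundary case $\rho=1$.

The paper is organized as follows. In §1 we describe the model. In §2 we state the results: Theorem 1 on the existence of small subsets, Theorem 2 on cross-validation, and Theorem 3 on the limits of both. The examples behind Theorem 3 are constructed in §3. The longer proofs are in the appendices.

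## 1. Model

Let $\{Z_t\}$ be independent standard normal vectors of some finite dimension, and consider the real-valued series
$$
Y_t=\Phi(X_t,Z_t),\qquad X_t=(Y_{t-1},\ldots,Y_{t-L}). \tag{1.1}
$$
The regression function is $F(x)=E\Phi(x,Z_t)$. We write $\|\cdot\|$ for the maximum norm of a vector, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $[y]_a=\max\{-a,\min(y,a)\}$. The following assumptions involve two constants, $0<\rho<1$ and $K\ge1$.

(M1) $|\Phi(x,z)-\Phi(x',z')|\le\rho\|x-x'\|+K\|z-z'\|$.

(M2) $\Phi(x,Z_t)$ has a density $p(\cdot|x)$. For each $\eta\in(0,1]$ there is a transition density $q_\eta$ such that
$$
p(y|x)\le(1+K\eta)\,q_\eta(y'|x')\quad\text{whenever } |y-y'|\le\eta,\ \|x-x'\|\le\eta .
$$

(M3) $\{Y_t\}$ is the stationary solution of (1.1), and $|EY_t|\le K$.

Under (M1) the stationary solution exists and is a function of $Z_t,Z_{t-1},\ldots$. Its central moments of every order are bounded in terms of $\rho$ and $K$ (see Appendix A). The bound on the mean in (M3) only fixes the location. Assumption (M1) allows, for example, $\rho$ times any composition of maxima, minima, medians, averages and sign changes of the lagged values. Every lag may have Lipschitz coefficient $\rho$, so these coefficients may sum to $\rho L$.

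Assumption (M2) is a weak form of continuity. In model (0.1) it holds whenever the noise density $p_0$ has bounded variation. Indeed, take $q_\eta(y|x)$ proportional to $\sup_{|u|\le2\eta}p_0(y-F(x)+u)$, whose integral exceeds one by at most $4\eta$ times the variation of $p_0$. Thus normal noise, uniform noise and sums of independent uniform variables are all allowed. The same argument covers the heteroscedastic model $Y_t=F(X_t)+V(X_t)\epsilon_t$ when such a noise is also bounded, $V$ lies between two positive constants, and $\mathrm{Lip}(F)+\sup|\epsilon_t|\,\mathrm{Lip}(V)\le\rho$. Taking $\eta=1$ in (M2) and integrating over $y'$ gives $p\le(1+K)/2$, so the entropies below are finite.

For a finite set $S$ of positive integers, write $Y_{t-S}=(Y_{t-j}:j\in S)$. Let $H$ denote differential entropy.

**Definition.** The *residual variance* and the *information loss* of $S$ are
$$
\sigma^2(S)=E\{Y_t-E(Y_t|Y_{t-S})\}^2,\qquad \Delta(S)=H(Y_t|Y_{t-S})-H(Y_t|X_t).
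$$
We write $\sigma^2=E\{Y_t-F(X_t)\}^2$ for the residual variance given the whole past.

**Remark 1.** The function $\sigma^2(S)$ is the variance function of Yao and Tong (1994). The quantity $\Delta(S)$ is the mean Kullback–Leibler divergence between the conditional law of $Y_t$ given the whole past and its conditional law given $Y_{t-S}$. It therefore accounts for conditional heteroscedasticity as well as for the conditional mean.

## 2. Subset Selection

Throughout, $c$ and $C$ denote positive constants that depend at most on $\rho$ and $K$. In particular, they never depend on $L$.

**Theorem 1.** *Assume* (M1)–(M3). *For every integer $k\ge3$ there is a set $S\subset\{1,\ldots,kL\}$ with $|S|\le k$ such that*
$$
\Delta(S)\le C(\log\log k)^{-1/4},\qquad \sigma^2(S)-\sigma^2\le C(\log\log k)^{-1/5}.
$$

The proof rests on the following lemma, which is proved in Appendix A. For a set $B$ of times, write $Z_B=(Z_s:s\in B)$.

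**Lemma 1.** *Assume* (M1)–(M3).

(i) *For every integer $m\ge3$ there is a set $J\subset\{0,\ldots,mL\}$ with $|J|\le m$ such that*
$$
\|Y_t-E(Y_t|Z_{t-J})\|_2\le C(\log m)^{-1/2}.
$$

(ii) *Let $B$ be a finite non-empty set of integers, and put $S_s=\{s-u:u\in B,\ u<s\}$. Then, for $0<\eta\le1$,*
$$
\frac1{|B|}\sum_{s\in B}\Delta(S_s)\le K\eta+\frac1{\eta|B|}\sum_{s\in B}\|Y_s-E(Y_s|Z_B)\|_2 .
$$

**Proof of Theorem 1.** For $k<1000$ the empty set will do. Otherwise let $m\ge3$ be the largest integer with $(m^2+1)^m\le k$. Then $m^3\le k$ and $\log m\ge c\log\log k$.

Take $J$ from Lemma 1(i). We first find a nearly invariant (Følner) set of times by the usual growth argument. Put $B_0=\{0\}$ and $B_{i+1}=B_i\cup(B_i-J)$. Since $|B_i|\le(i+1)^m$, there is an $i<m^2$ with
$$
1-\frac{|B_i|}{|B_{i+1}|}\le\log\frac{|B_{i+1}|}{|B_i|}\le\frac{\log(m^2+1)}{m}. \tag{2.1}
$$
Let $B=B_{i+1}$. Then $|B|\le k$ and $B\subset[-kL,0]$.

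If $s\in B_i$, then $s-J\subset B$, so that $\|Y_s-E(Y_s|Z_B)\|_2\le C(\log m)^{-1/2}$. For the remaining $s\in B$ this norm is at most $C$. By (2.1), its average over $B$ is at most $C(\log m)^{-1/2}$. Lemma 1(ii) with $\eta=(\log m)^{-1/4}$ now gives an $s\in B$ for which $S=S_s$ satisfies $\Delta(S)\le C(\log m)^{-1/4}$.

To pass to variances, let $X$ and $X^*$ be conditionally independent copies of $X_t$ given $Y_{t-S}$. Put
$$
D=F(X)-F(X^*),\qquad d^2=\int\{p(y|X)^{1/2}-p(y|X^*)^{1/2}\}^2dy .
$$
The squared Hellinger distance is at most the Kullback–Leibler divergence, so the triangle inequality gives $Ed^2\le4\Delta(S)$.

Each density $p(\cdot|x)$ has variance at most $K^2$, by (M1) and the Gaussian Poincaré inequality. With $a=\{F(X)+F(X^*)\}/2$, the Schwarz inequality yields
$$
|D|=\Big|\int(y-a)\{p(y|X)-p(y|X^*)\}dy\Big|\le d\,(4K^2+D^2)^{1/2}.
$$
The moments of $D$ are bounded, because $F(X_t)=E(Y_t|X_t)$. Hence, by Hölder's inequality,
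$$
2\{\sigma^2(S)-\sigma^2\}=ED^2\le\Big\{E\frac{D^2}{4K^2+D^2}\Big\}^{4/5}\{E(4K^2+D^2)^5\}^{1/5}\le C\Delta(S)^{4/5}.
$$
This proves the theorem.

We now select a subset from observations $Y_1,\ldots,Y_N$. We use the criterion of Yao and Tong (1994), with truncated responses and a limit $k\ge3$ on the size of the subset. Put
$$
n=\lfloor N/2\rfloor,\qquad \bar Y_t=[Y_t]_k,\qquad h=k^{-5},\qquad w(x)=\exp\Big(-\sum_jx_j^2/(2h^2)\Big).
$$
For $S\subset\{1,\ldots,n\}$, the kernel estimate is
$$
\hat F_S(x)=\sum_{t=n+1}^N\bar Y_t\,w(x-Y_{t-S})\Big/\sum_{t=n+1}^Nw(x-Y_{t-S}). \tag{2.2}
$$
Let $\hat F_S^{(t)}$ be the same ratio with the $t$th term left out of both sums, and define
$$
\mathrm{CV}(S)=\frac1{N-n}\sum_{t=n+1}^N\{\bar Y_t-\hat F^{(t)}_S(Y_{t-S})\}^2 .
$$

**The cross-validatory criterion.** Choose $\hat S$ to minimize $\mathrm{CV}(S)$ over all $S\subset\{1,\ldots,n\}$ with $|S|\le k$.

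The procedure does not use the order $L$. Let $\{Y'_t\}$ be an independent copy of the series. The *excess risk* of the fitted predictor is
$$
R=E\{Y'_t-\hat F_{\hat S}(Y'_{t-\hat S})\}^2-\sigma^2=E\{\hat F_{\hat S}(Y'_{t-\hat S})-F(X'_t)\}^2 .
$$
The property $R\to0$ is the first kind of asymptotic efficiency considered by Yao and Tong.

**Theorem 2.** *Fix $\rho<1$ and $K$, and consider all models satisfying* (M1)–(M3).

(i) *For every $\delta>0$ there are $k$ and $M$, depending only on $\delta$, $\rho$ and $K$, such that $R\le\delta$ whenever $N\ge ML$.*

(ii) *Let $k=k_N$ tend to infinity sufficiently slowly, at a rate depending only on $\rho$ and $K$. If $L_N/N\to0$, then $R\to0$ uniformly over all models of order at most $L_N$.*

The proof is in Appendix B.

**Remark 2.** Linear growth in $L$ cannot be improved. If $N\le L$, the two models $Y_t=\pm\rho Y_{t-L}+Z_t$ give the sample the same distribution.

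Our last theorem concerns the additive model (0.1) with standard normal noise and $|F|\le2$, which we call a *bounded model with constant $\rho$*. For every value of $\rho$, such a model has a unique stationary law and is uniformly ergodic, because its $L$-step transition density satisfies Doeblin's condition.

**Theorem 3.** (i) *Let $0<\rho<1$. For every $k\ge2$ there is a bounded model with constant $\rho$ in which $\sigma^2(S)-\sigma^2\ge c/\log k$ for all $S$ with $|S|\le k$.*

(ii) *Let $\rho>1$. For all large $L$ there is a bounded model with constant $\rho$ and order $L$ in which $\sigma^2(S)-\sigma^2\ge c$ for all $S$ with $|S|\le L^{1/40}$.*

(iii) *Let $\rho>1$, let $L$ be large, and let $L\le N\le\exp(L^{1/40})$. Every predictor of $Y'_t$ based on $Y_1,\ldots,Y_N$ and $Y'_{t-1},\ldots,Y'_{t-N}$ has excess risk at least $c$ in some bounded model with constant $\rho$ and order $L$.*

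In (i) and (ii), the lags in $S$ may be arbitrarily large. The models are described next, and their properties are verified in Appendix C.

## 3. Examples

In this section $Z_t$ is scalar.

**Example 1.** Let $0<\rho<1$, $\gamma=\rho/(1+\rho)$ and $m=4k$. Define $a>1$ by $P(Z_t>a)=1/m$, and put
$$
M(z_1,\ldots,z_m)=\gamma\min\{(\max_jz_j-a)_+,\,1/a\},\qquad W_t=Z_t+M(Z_{t-2},Z_{t-4},\ldots,Z_{t-2^m}).
$$
This moving average reacts to a rare large shock at any one of $m$ lags. We approximate it by autoregressions of finite order. Write $y_{<t}$ for the past of a sequence, put $F_0=0$, and define
$$
F_{i+1}(y_{<t})=M\big(y_{t-2^j}-F_i(y_{<t-2^j}):1\le j\le m\big). \tag{3.1}
$$
Since $\gamma(1+\rho)=\rho$, each $F_i$ defines a bounded model with constant $\rho$. For large $i$ this model has the property in Theorem 3(i).

**Example 2.** When $\rho>1$, an average of many observations can be amplified and so can store a binary digit reliably. This principle goes back to von Neumann (1956), and it underlies the chains of Bramson and Kalikow (1993). We use it to make an autoregression evaluate arbitrary Boolean functions of fresh random digits.

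Choose $0<\gamma<1/10$ so that $\lambda=1/(1-4\gamma)$ satisfies $\lambda+\gamma\le\rho$, and put $\alpha=\gamma^2$. Let $q$ be a large integer, let $r$ be the least power of two with $r\ge(q+1)q^2$, and put $\nu=r^5$.

*The circuit.* Let $g=(g_r,\ldots,g_{2r-1})$ be a list of functions from $\{-1,1\}^q$ to $\{-1,1\}$. We define functions $f_j(w_0,\ldots,w_{j-1})$ for the positions $0\le j<2r$.

Among the first $r$ positions, lay out $q$ disjoint chains. Each chain consists of $q+1$ successive groups of $q$ positions. Put $f_j=0$ in the first group of each chain and at unused positions. In every later group put $f_j=[\lambda\bar w]_\alpha$, where $\bar w$ is the mean of $w$ over the preceding group of that chain.

Let $M_1,\ldots,M_q$ be the means over the last groups of the chains, and let $b$ be the vector of their signs. For $j\ge r$ put
$$
f_j=g_j(b)\min(\alpha/2,|M_1|,\ldots,|M_q|).
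$$
Every $f_j$ is bounded by $\alpha$ and is $\lambda$-Lipschitz in the maximum norm. For $j\ge r$ this holds because $f_j$ vanishes wherever one of the signs changes.

*The clock.* A time-invariant rule must read its position in the circuit from the data. Define
$$
A_t=\frac1\nu\sum_{i=1}^{\nu^2}(-1)^i(1-1/\nu)^{i-1}Y_{t-ir},\qquad
\kappa_t=\min\Big\{1,\ \gamma^{-1}\big(\min_{0\le i<r}|A_{t-i}|-1/\lambda\big)_+\Big\}.
$$
When $\kappa_t>0$, the signs of $A_{t-r+1},\ldots,A_t$ extend uniquely to a two-sided sequence $(\tau_s)$ with $\tau_{s+r}=-\tau_s$. Since $r$ is a power of two, every such sequence has least period $2r$. Fix one representative from each class of these sequences under shifts. The *phase* $j_t$ is the unique $j\in\{0,\ldots,2r-1\}$ for which $(\tau_{t-j+s})_s$ is a representative.

*The model.* With $j=j_t$, define
$$
F(X_t)=[\lambda A_t]_1+\kappa_t\,f_j(Y_{t-j}-\tau_{t-j},\ldots,Y_{t-1}-\tau_{t-1}), \tag{3.2}
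$$
where the second term is zero if $\kappa_t=0$.

This function is continuous and bounded by $2$. On the set where $\kappa_t=0$ it is $\lambda$-Lipschitz. The rest of the space consists of finitely many convex regions, one for each sign pattern. On each of them the first term, the sequence $\tau$ and the phase are constant, and the second term has Lipschitz constant at most $\lambda+\alpha/\gamma\le\rho$. Cutting any line segment at the boundaries of these regions shows that (3.2) is a bounded model with constant $\rho$. Its order is at most $2r^{11}\le Cq^{33}$.

## Appendix A: Proof of Lemma 1

We use three standard facts about a standard normal vector $Z$; see Boucheron et al. (2013) and O'Donnell (2014).

- The Poincaré inequality states that $\mathrm{var}\,f(Z)\le E\sum_i(\partial_if)^2$.
- If $\sum_i(\partial_if)^2\le1$, then each central moment of $f(Z)$ is bounded by a constant depending only on its order.
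- Hypercontractivity gives $\|u\|_4\le3^{D/2}\|u\|_2$ for every polynomial $u$ of degree at most $D$. By duality, the projection of any $v$ on these polynomials has squared $L^2$ norm at most $3^D\|v\|_{4/3}^2$.

The next lemma is a Gaussian version of the theorems of Friedgut (1998) and Austin (2016). For completeness we give the proof, which is Friedgut's argument.

**Lemma 2.** *Let $f$ be $1$-Lipschitz in the maximum norm, and let $m\ge3$. Then there is a set $J$ of at most $m$ coordinates such that $E\{f(Z)-E(f(Z)|Z_J)\}^2\le C/\log m$.*

**Proof.** We have $\sum_i|\partial_if|\le1$ almost everywhere. Put $a_i=E|\partial_if|$, and let $J$ index the $m$ largest of these numbers. Then $a_i\le1/m$ for $i\notin J$.

Let $f_\beta$ be the coefficients of $f$ in the orthonormal Hermite basis. The quantity to be bounded is the sum of $f_\beta^2$ over those $\beta$ with $\beta_i>0$ for some $i\notin J$. Since $\sum|\beta|f_\beta^2=E\sum_i(\partial_if)^2\le1$, the terms with $|\beta|>D$ contribute at most $1/D$. The other terms contribute at most
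$$
\sum_{i\notin J}\sum_{|\beta|\le D}\beta_if_\beta^2\le3^D\sum_{i\notin J}\|\partial_if\|_{4/3}^2\le3^D\sum_{i\notin J}a_i^{3/2}\le3^Dm^{-1/2}.
$$
Taking $D=(\log m)/4$ completes the proof.

**Proof of Lemma 1(i).** Let $Y^{(i)}_t$ solve (1.1) for $t\ge-i$, with all earlier values equal to zero. By (M1), a difference between two solutions shrinks by a factor $\rho$ every $L$ steps. Hence $Y^{(i)}_t$ converges in every $L^p$ as $i\to\infty$, and the limit is the unique stationary solution.

Put $\theta=K/(1-\rho)$. By induction on $t$, the variable $Y_0^{(i)}$ is $\theta$-Lipschitz in the maximum norm as a function of $Z_{-i},\ldots,Z_0$. This gives the moment bounds stated in §1. As a function of the $Z_s$ with $s<-mL$ alone, it is $\rho^m\theta$-Lipschitz.

Choose $i$ so that $f=Y_0^{(i)}$ satisfies $\|Y_0-f\|_2\le(\log m)^{-1/2}$. By Lemma 2, there is a set $J_1$ of at most $m$ lags such that $\|f-E(f|Z_{-J_1})\|_2\le C(\log m)^{-1/2}$. For $J_2=\{0,\ldots,mL\}$, the Poincaré inequality gives $\|f-E(f|Z_{-J_2})\|_2\le\rho^m\theta$.

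By independence, the composition of these two conditional expectations is the conditional expectation for $J=J_1\cap J_2$. The error for $J$ is therefore at most the sum of the two errors, which proves (i).

**Proof of Lemma 1(ii).** Write $Z^\circ=(Z_s:s\notin B)$. Given $Z^\circ$ and a vector $y\in R^B$, construct a path as follows. Before the first time in $B$, it equals $Y_s$, which is then a function of $Z^\circ$. At each $s\in B$, it equals $y_s$. At every other time, it follows (1.1) with noise $Z_s$.

Let $G_s(y)$ be the vector of the $L$ values of this path preceding time $s$. Apart from $Z^\circ$, it depends only on the $y_u$ with $u<s$. By construction and by (M1),
$$
G_s(Y_B)=X_s,\qquad\|G_s(y)-G_s(y')\|\le\|y-y'\|. \tag{A.1}
$$

Let $U_s$, $s\in B$, be independent and uniform on $[-1,1]$, and independent of the series. Put $V_s=Y_s+\eta U_s$. Adding independent noise cannot decrease entropy, so
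$$
H(Y_B)\le H(V_B)=H(V_B|Z^\circ)+I(V_B;Z^\circ), \tag{A.2}
$$
where $I$ denotes mutual information. We bound the two terms separately.

Given $Z^\circ$, the function $v\mapsto\prod_{s\in B}q_\eta(v_s|G_s(v))$ is a probability density on $R^B$. By (A.1) and (M2),
$$
q_\eta(V_s|G_s(V_B))\ge p(Y_s|X_s)/(1+K\eta).
$$
Entropy is at most the cross-entropy with respect to any density. Therefore
$$
H(V_B|Z^\circ)\le-\sum_{s\in B}E\log q_\eta(V_s|G_s(V_B))\le|B|\{H(Y_t|X_t)+K\eta\}. \tag{A.3}
$$

For the second term, put $e_s=Y_s-E(Y_s|Z_B)$. The vectors $Z_B$ and $Z^\circ$ are independent, and together they determine $Y_B$. Hence
$$
I(V_B;Z^\circ)\le I(V_B;Z^\circ|Z_B)=H(V_B|Z_B)-|B|\log(2\eta)\le\sum_{s\in B}\{H(U_s+e_s/\eta)-\log2\}.
$$
Direct integration gives $E(|U_s+x|-1)_+\le x^2/4$ for every real $x$. Let $e$ be independent of $U_s$. Comparison with the density $(2+2a)^{-1}\exp\{-(|u|-1)_+/a\}$ then shows that
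$$
H(U_s+e)-\log2\le a+Ee^2/(4a)\qquad\text{for all }a>0 .
$$
The infimum of the right-hand side is $\|e\|_2$. Consequently,
$$
I(V_B;Z^\circ)\le\eta^{-1}\sum_{s\in B}\|e_s\|_2. \tag{A.4}
$$

Finally, the chain rule and stationarity give
$$
H(Y_B)=|B|\,H(Y_t|X_t)+\sum_{s\in B}\Delta(S_s).
$$
Combining this identity with (A.2)–(A.4) proves (ii).

## Appendix B: Proof of Theorem 2

We need two lemmas. The first controls the smoothing bias uniformly in the model.

**Lemma 3.** *Assume* (M1)–(M3). *Let $|S|\le k$, let $h>0$, and let $\xi$ be a standard normal vector in $R^S$ independent of the series. For every measurable $\varphi$ with $0\le\varphi\le1$,*
$$
|E\varphi(Y_t,Y_{t-S}+h\xi)-E\varphi(Y_t,Y_{t-S})|\le Ck^2h .
$$

**Proof.** Let $B=\{t\}\cup(t-S)$, and use the notation of Appendix A. Given $Z^\circ$, the vector $Y_B$ has density $\prod_sp(y_s|G_s(y))$. Suppose that $\|u\|=\eta\le1$. By (A.1) and (M2), both this density and its translate by $u$ are bounded by $(1+K\eta)^{k+1}$ times the probability density $\prod_sq_\eta(y_s|G_s(y))$.

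Their total variation distance is thus at most $(1+K\eta)^{k+1}-1$. It is also at most one, so it is at most $Ck\|u\|$ for every $u$. Take $u=(0,h\xi)$ and use $E\|\xi\|\le k$.

The second lemma replaces the usual mixing argument. Let $P_S$ be the law of $(Y_t,Y_{t-S})$, and let $\hat P_S$ be the empirical law of these vectors over $n<t\le N$. Let $d_{BL}(P,P')$ be the supremum of $|\int\varphi\,d(P-P')|$ over all $1$-Lipschitz functions $\varphi$ with $|\varphi|\le1$.

**Lemma 4.** *Fix $k$, $\rho$ and $K$. As $N\to\infty$,*
$$
E\max_{S\subset\{1,\ldots,n\},\ |S|\le k}d_{BL}(\hat P_S,P_S)\to0,
$$
*uniformly over all models satisfying* (M1)–(M3), *whatever their order.*

**Proof.** The laws $P_S$ are uniformly tight. By the Arzelà–Ascoli theorem and a Lipschitz cut-off, it therefore suffices to treat one function $\varphi$ at a time.

Take $J$ from Lemma 1(i), and put $\tilde Y_t=E(Y_t|Z_{t-J})$. Replacing $Y$ by $\tilde Y$ changes the empirical mean of $\varphi$ by at most
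$$
\frac{k+1}{N-n}\sum_{t=1}^N|Y_t-\tilde Y_t| .
$$
This bound does not depend on $S$, and its expectation is at most $Ck(\log m)^{-1/2}$. The true mean of $\varphi$ also changes by at most $Ck(\log m)^{-1/2}$.

After the replacement, each summand involves at most $(k+1)m$ of the $Z_s$, and each $Z_s$ enters at most $(k+1)m$ summands. By the bounded differences inequality, a deviation larger than $x$ has probability at most $2\exp\{-cNx^2/(km)^3\}$. There are at most $(n+1)^k$ subsets. The lemma follows on letting first $N\to\infty$ and then $m\to\infty$.

**Proof of Theorem 2.** Fix $k$. The population version of (2.2) is
$$
m_S(x)=\frac{E\{\bar Y_t\,w(x-Y_{t-S})\}}{E\,w(x-Y_{t-S})}=E(\bar Y_t\,|\,Y_{t-S}+h\xi=x).
$$
Put $Q(S)=E\{\bar Y_t-m_S(Y_{t-S})\}^2$ and $\psi(x)=[E(Y_t|Y_{t-S}=x)]_k$. We apply Lemma 3 twice, to squared errors bounded by $4k^2$, and use the optimality of the conditional mean $m_S$. Since $h=k^{-5}$, this gives
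$$
\begin{aligned}
Q(S)&\le E\{\bar Y_t-m_S(Y_{t-S}+h\xi)\}^2+C/k\\
&\le E\{\bar Y_t-\psi(Y_{t-S}+h\xi)\}^2+C/k\\
&\le E\{\bar Y_t-\psi(Y_{t-S})\}^2+C/k\ \le\ \sigma^2(S)+C/k .
\end{aligned}\tag{B.1}
$$

All limits in the next two paragraphs are in probability as $N\to\infty$, uniformly in $S$ and in the model. The summands in (2.2) are bounded Lipschitz functions of $(Y_t,Y_{t-S})$, uniformly in $x$. By Lemma 4, their averages converge to their means uniformly in $x$. Leaving out one term changes these averages by $O(1/N)$.

On each compact set, $E\,w(x-Y_{t-S})$ is bounded away from zero, by tightness. On such a set the functions $m_S$ are therefore uniformly Lipschitz, and both $\hat F_S-m_S$ and $\hat F_S^{(t)}-m_S$ tend uniformly to zero. The functions $m_S$, $\hat F_S$ and $\hat F_S^{(t)}$ are all bounded by $k$. Using tightness and Lemma 4 again, we obtain
$$
\mathrm{CV}(S)-Q(S)\to0,\qquad\int\{[y]_k-\hat F_S(x)\}^2dP_S(y,x)-Q(S)\to0 .
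$$

These differences are bounded, so their maxima over $S$ also converge in mean. Consequently,
$$
E\{\bar Y'_t-\hat F_{\hat S}(Y'_{t-\hat S})\}^2\le\min_SQ(S)+o(1).
$$
Moreover, $\|Y_t-\bar Y_t\|_2\le(EY_t^4)^{1/2}/k\le C/k$. Suppose that $3\le k'\le k$ and $k'L\le n$. Then the subset given by Theorem 1 for $k'$ is among the candidates, and (B.1) yields
$$
R\le C(\log\log k')^{-1/5}+e_N(k). \tag{B.2}
$$
Here $e_N(k)$ depends only on $N$, $k$, $\rho$ and $K$, and it tends to zero as $N\to\infty$.

Part (i) follows on taking $k'=k$ large and then $M$ large. For part (ii), let $k_N\to\infty$ so slowly that $e_N(k_N)\to0$, and take $k'=\min(k_N,\lfloor n/L_N\rfloor)$ in (B.2).

## Appendix C: Proof of Theorem 3

**Proof of (i).** Consider first the moving average $\{W_t\}$ of Example 1. Every positive integer has at most one representation as $2^j-2^i$. Hence each $W_{t-s}$ with $s>0$ involves at most two of the shocks $Z_{t-2^j}$, $1\le j\le m$. If $|S|\le k$, then $W_{t-S}$ involves at most $m/2$ of them.

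Condition on all the shocks that $W_{t-S}$ involves. With probability at least $1/2$, none of the conditioned $Z_{t-2^j}$ exceeds $a$. On this event, $M=0$ with conditional probability at least $(1-1/m)^m\ge1/4$. Also $M=\gamma/a$ with conditional probability at least $c$, because $P(Z_t>a+1/a)\ge c/m$. Since $a^2\le2\log m$, it follows that
$$
E\{W_t-E(W_t|W_{t-S})\}^2\ge1+c/\log k. \tag{C.1}
$$

By induction from (3.1), $F_i(W_{<t})$ differs from $W_t-Z_t$ by at most $\gamma^{i+1}$. Let $\{Y_t\}$ be the stationary autoregression with function $F_i$ and the same shocks. The difference $Y_t-W_t$ is bounded, so the contraction property gives
$$
\sup_t|Y_t-W_t|\le\gamma^{i+1}/(1-\rho).
$$

For $T,h>0$, put $\psi(x)=[E(Y_t|Y_{t-S}=x)]_T$ and $\psi_h(x)=E\psi(x+h\xi)$. The function $\psi_h$ is $(kT/h)$-Lipschitz. By Jensen's inequality and Lemma 3,
$$
E\{[Y_t]_T-\psi_h(Y_{t-S})\}^2\le\sigma^2(S)+CT^2k^2h .
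$$
Choose $T$ large, then $h$ small, and then $i$ large. The error $E\{W_t-\psi_h(W_{t-S})\}^2$ is then at most $\sigma^2(S)$ plus an arbitrarily small amount, uniformly in $S$. Since $\sigma^2=1$, part (i) follows from (C.1).

For the other two parts we use Example 2. All limits below are as $q\to\infty$, uniformly in $g$.

**Lemma 5.** (i) *Let $W_j=f_j(W_0,\ldots,W_{j-1})+\xi_j$, where the $\xi_j$ are independent standard normal variables. Then $b$ is uniform on $\{-1,1\}^q$, and $P(\min_i|M_i|<\alpha/2)\to0$.*

(ii) *In the stationary model* (3.2), $P(|A_t|<1-2\gamma)\le C\nu^{-1/2}$.

**Proof.** (i) The chains are independent, and each is an odd function of its own noise. Hence $b$ is uniform.

The group means along one chain satisfy $\mu_0=\zeta_0$ and $\mu_{i+1}=[\lambda\mu_i]_\alpha+\zeta_{i+1}$, where the $\zeta_i$ are independent $N(0,1/q)$ variables. If $|\mu_i|<\alpha/\lambda$ for all $i\le q$, then $|\sum_i\lambda^{q-i}\zeta_i|<\alpha$. This event has probability at most $q^{1/2}\lambda^{-q}$.

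Once $|\mu_i|\ge\alpha/\lambda$, the same inequality holds at all later stages, provided that every $|\zeta_i|\le4\gamma\alpha$. The last condition fails with probability at most $2(q+1)e^{-cq}$. Since $\alpha/\lambda>\alpha/2$, summing over the $q$ chains proves (i).

(ii) Put $D_t=F(X_t)-A_t$. By the definition of $A_t$,
$$
-A_{t+r}=A_t+(D_t+Z_t)/\nu+e_t,\qquad|e_t|\le e^{-\nu}|Y_{t-\nu^2r}|. \tag{C.2}
$$
The moments of $Y_t$, $A_t$ and $D_t$ are bounded. If $|A_t|\le1/\lambda$, then $D_t=(\lambda-1)A_t$. If $1/\lambda<|A_t|\le1-\gamma$, then $D_t\,\mathrm{sgn}A_t\ge\gamma-\alpha$. Thus
$$
D_t\,\mathrm{sgn}A_t\ge\gamma|A_t|/2\quad\text{whenever }|A_t|\le1-\gamma. \tag{C.3}
$$

Let $\chi$ be a smooth even function with values in $[0,1]$, equal to one for $|x|\le1-2\gamma$ and to zero for $|x|\ge1-\gamma$. Put $u(x)=x(1+x^2)^{-1/2}$, and let $\varphi$ be an even function with $\varphi'(x)=\chi(x)u(\nu^{1/2}x)$. Then
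$$
|\varphi'|\le1,\qquad\varphi''(x)\ge\nu^{1/2}\chi(x)u'(\nu^{1/2}x)-C,\qquad|\varphi'''|\le C\nu .
$$
By stationarity, $E\varphi(-A_{t+r})=E\varphi(A_t)$. Since $Z_t$ is independent of the past, a Taylor expansion in (C.2) gives
$$
E\varphi'(A_t)D_t+(2\nu)^{-1}E\varphi''(A_t)(1+D_t^2)\le C/\nu .
$$
Write $x=\nu^{1/2}A_t$. Using (C.3), we obtain
$$
\nu^{-1/2}E\big[\chi(A_t)\{\gamma xu(x)+u'(x)\}\big]\le C/\nu .
$$
The expression in braces is bounded below by a positive constant, and (ii) follows.

**Proof of Theorem 3(ii) and (iii).** Choose the largest $q$ for which $2r^{11}\le L$. Then $q\ge cL^{1/33}$. It therefore suffices to treat subsets with $|S|\le q/2$ and samples with $N\le2^{q/2}$.

*Reduction to guessing one digit.* Let $\Gamma$ be the event that $|A_s|\ge1-2\gamma$ and $|A_s+A_{s-r}|<1$ for all $s\in[t-3r,t]$. By Lemma 5(ii) and (C.2),
$$
P(\Gamma^c)\le Cr\nu^{-1/2}=o(1/r).
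$$
On $\Gamma$, throughout the times $t-2r<s\le t$, we have $\kappa_s=1$, the sequence $\tau$ stays the same, and the phase advances by one modulo $2r$ at each step.

Let $E_j=\{\kappa_{t-j}=1,\ j_{t-j}=0\}$. This event and its sequence $\tau$ are determined by $X_{t-j}$. On $\Gamma$, exactly one of $E_0,\ldots,E_{2r-1}$ occurs. By stationarity these events have a common probability $\pi$, and so $\pi\ge\{1-o(1)\}/(2r)$.

Fix $j$ with $r\le j<2r$, and run the circuit of Lemma 5(i) with $\xi_i=Z_{t-j+i}$. This noise is independent of the series before time $t-j$. On $\Gamma\cap E_j$,
$$
Y_{t-j+i}=\tau_{t-j+i}+W_i\quad(0\le i<j),\qquad F(X_t)=\tau_t+f_j(W_0,\ldots,W_{j-1}).
$$
Let $\hat Y$ be a predictor of $Y_t$. On $E_j$, define $\hat Y_j$ by substituting $\tau_{t-j+i}+W_i$ for each $Y_{t-j+i}$ in $\hat Y$. Let $E_j^*$ be the part of $E_j$ on which $(\hat Y_j-\tau_t)g_j(b)\le0$. Suppose that
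$$
P(E_j^*)\ge\pi/4-o(1/r)\qquad\text{uniformly in }r\le j<2r. \tag{C.4}
$$
The events $\Gamma\cap E_j^*\cap\{\min_i|M_i|\ge\alpha/2\}$ are disjoint for different $j$, and on each of them $|\hat Y-F(X_t)|\ge\alpha/2$. By Lemma 5(i) and the independence of $\xi$ and $E_j$, each has probability at least $\pi/4-o(\pi)-o(1/r)$. Therefore
$$
E\{\hat Y-F(X_t)\}^2\ge\alpha^2/32-o(1).
$$
It remains to establish (C.4) in the two cases.

*Part* (ii). Put $k=\lfloor q/2\rfloor$, and choose $g$ uniformly at random. Consider the event that some $g_j$ agrees, on more than three quarters of $\{-1,1\}^q$, with a Boolean function of $k$ of the functions $b_1,\ldots,b_q,g_r,\ldots,g_{j-1}$. By Hoeffding's inequality, its probability is at most
$$
r(q+r)^k\,2^{2^k}\exp(-2^q/8)\to0 .
$$
Fix a list $g$ outside this event, and take $\hat Y=E(Y_t|Y_{t-S})$ with $|S|\le k$.

Condition on the series before time $t-j$, on the noise outside the chains, and on the noise of each chain multiplied by that chain's sign $b_i$. By symmetry, $b$ remains uniform. Each $W_i$ with $i<j$ is now a function of at most one of $b_1,\ldots,b_q,g_r(b),\ldots,g_{j-1}(b)$. Hence $\hat Y_j-\tau_t$ is a function of at most $k$ of them. By the choice of $g$, we have $(\hat Y_j-\tau_t)g_j(b)\le0$ with conditional probability at least $1/4$. This is (C.4).

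*Part* (iii). Now let $\{Y_t\}$ denote the copy of the series that is to be predicted, and average over a uniformly chosen $g$. Let $\mathcal D$ consist of the training sample together with the $N$ values of this copy preceding time $t-j$.

Since $|F|\le2$, the law of $\mathcal D$ given $g$ has Kullback–Leibler divergence at most $4N$ from the standard normal law on $R^{2N}$. This follows from the chain rule given the initial states, and then from convexity. Hence $I(g;\mathcal D)\le4N$. Write $g_{<j}=(g_r,\ldots,g_{j-1})$. The entries of $g$ are independent, so
$$
\sum_{x\in\{-1,1\}^q}I\big(g_j(x);\mathcal D,g_{<j}\big)\le I(g_j;\mathcal D\,|\,g_{<j})\le4N .
$$

The noise $\xi$ is independent of $(g,\mathcal D)$, and it determines the uniform vector $b$. The event $E_j$ and the variable $\hat Y_j-\tau_t$ are functions of $(\mathcal D,g_{<j},\xi)$. By Pinsker's inequality, replacing $g_j(b)$ with an independent fair sign changes $P(E_j^*)$ by at most $(2N2^{-q})^{1/2}=o(1/r)$. Thus $P(E_j^*)\ge\pi/2-o(1/r)$, which gives (C.4).

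The excess risk averaged over $g$ is therefore at least $c$, and so is the excess risk for some $g$. This completes the proof.
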